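# A Short Completeness Proof for Equational Reasoning Modulo Commutativity in Languages with Binders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caires-Santos, Fernández and Nantes-Sobrinho introduced a calculus for α-equivalence modulo commutativity whose assumptions are permutation fixed-point constraints. Their main theorem states that it is sound and complete for nominal sets. We give a short, self-contained proof, with the "new" quantifier of a judgement scoping over both its context and its conclusion. Completeness follows from one induction on terms, evaluated in a fixed algebra of finite tuples and finite sets. The argument needs no quotient, no extension of the signature and no preliminary proof theory. A reformulation of the variable rule, which agrees with the original on normalised contexts, extends the theorem to all contexts.

## 1 Introduction

Languages with binders often have commutative operators as well, so their expressions must be compared up to both renaming of bound names and exchange of arguments. The nominal approach [7] handles renaming with permutations of names. Commutativity allows a permutation to fix an expression while moving its free names: swapping $a$ and $b$ fixes $a+b$. Freshness assumptions cannot express such symmetries, but *fixed-point constraints* can [1].

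Caires-Santos, Fernández and Nantes-Sobrinho [4] gave a syntax-directed calculus for these constraints. They showed that it derives exactly the judgements valid in all commutative nominal algebras [4, Theorem 2]. Their completeness proof adds function symbols to the signature, forms a quotient of the ground terms, and computes supports in that quotient. It then translates ground derivations back into an enlarged context, which must finally be reduced to the original one.

**Contributions.** We prove the same theorem by evaluating terms in one explicit algebra $\mathfrak H$. A commutative operator forms an unordered pair, an abstraction replaces its bound atom by a number, and a variable denotes the orbit of a tuple of atoms. An equality between two values can be taken apart one constructor at a time, and each step is a rule of the calculus. This is the whole completeness argument.

Transitivity and equivariance of derivability, which [4] establishes beforehand, become corollaries. With the variable rule suitably reformulated, contexts need not be normalised. We treat commutativity only, and do not consider the unification algorithm of [4]. Remark 1 explains the scope of the "new" quantifier.

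All proofs are in the Appendix. From nominal set theory they use only facts (N1) and (N2) below.

## 2 Preliminaries

We follow the notation of [4]. Background can be found in [8].

**Nominal Syntax.** Let $\mathbb A$ and $\mathbb V$ be disjoint countably infinite sets of *atoms* and *variables*. Let $\Sigma$ be a signature in which some binary symbols, written $\mathsf f^{\mathsf C}$, are commutative. A *permutation* $\pi$ is a bijection of $\mathbb A$ whose set $\mathrm{dom}(\pi)$ of moved atoms is finite. Terms are given by

$$t,u ::= a \mid \pi\cdot X \mid \mathsf f(t_1,\dots,t_n)\mid [a]t .$$

We write $X$ for $\mathrm{id}\cdot X$. The atoms of a *suspension* $\pi\cdot X$ are those of $\mathrm{dom}(\pi)$. The term $\rho\cdot t$ is obtained by applying $\rho$ to all atoms outside suspensions, including abstracted ones, and replacing each $\pi\cdot X$ by $(\rho\circ\pi)\cdot X$. The *size* of a term is its number of constructors, a suspension counting as one. Thus $t$ and $\rho\cdot t$ have the same size.

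**Groups and Permutations.** For $B\subseteq\mathbb A$, let $\mathrm{Perm}(B)$ be the group of permutations whose domain lies in $B$. For sets of permutations, $H\circ K=\{h\circ k\mid h\in H,\ k\in K\}$. If a group $K$ maps $B$ onto itself, then it normalises $\mathrm{Perm}(B)$, so $\mathrm{Perm}(B)\circ K$ is a group.

**Nominal Sets.** Suppose that $\mathrm{Perm}(\mathbb A)$ acts on a set. A set of atoms $B$ *supports* an element $x$ if every permutation fixing $B$ pointwise fixes $x$. The set is *nominal* if each of its elements has a finite support. Maps and relations are *equivariant* if they respect the action. We use the following fact [8, Chapter 2].

> **(N1)** Each element $x$ of a nominal set has a least finite support $\mathrm{supp}(x)$, and $\mathrm{supp}(\pi\cdot x)=\pi(\mathrm{supp}(x))$.

Atoms outside $\mathrm{supp}(x)$ are *fresh* for $x$.

**The new И-quantifier.** The formula $\text{И}c.\,\phi$ says that $\phi$ holds for all but finitely many atoms $c$. We write $\vec c$ for a finite list of distinct atoms, also regarded as a set, and $\text{И}\vec c$ for the iterated quantifier. We use the *some/any* property [8, Chapter 3].

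> **(N2)** Let $R$ be an equivariant relation between lists of atoms and elements of a nominal set. If $\vec c$ is fresh for $z$, then $R(\vec c,z)$ holds if and only if $\text{И}\vec c.\,R(\vec c,z)$ holds.

## 3 Permutation Fixed-Points in Nominal Sets

Suppose that a group $G$ fixes $x$ and that $\vec c$ is fresh for $x$. We determine which further permutations must fix $x$.

**Definition 1.** For a group $G$ of permutations, put

$$G\vec c=\{g(c)\mid g\in G,\ c\in\vec c\},\qquad \mathrm P(G,\vec c)=\mathrm{Perm}(G\vec c)\circ G .$$

Since $G$ maps $G\vec c$ onto itself, $\mathrm P(G,\vec c)$ is a group.

**Lemma 1.** *Let $x$ be an element of a nominal set. If $G$ fixes $x$ and $\vec c$ is fresh for $x$, then $\mathrm P(G,\vec c)$ fixes $x$.*

The orbit of a tuple provides a converse. Item 2 below allows additional names, because the rule for abstractions will introduce them.

**Lemma 2 (Orbits).** *Let $A\supseteq\vec c$ be a finite set of atoms and $G$ a subgroup of $\mathrm{Perm}(A)$. Let $s$ be a tuple listing $S=A\setminus G\vec c$, and put $O=\{g\cdot s\mid g\in G\}$.*

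1. *The set $O$ is finite, $G$ fixes $O$, and no atom of $\vec c$ occurs in $O$.*
2. *If $\vec d\supseteq\vec c$ and $\gamma\in\mathrm{Perm}(A\cup\vec d)$ fixes $O$, then $\gamma\in\mathrm P(G,\vec d)$.*

## 4 A Proof System

**Definition 2 (Context and judgement).** A *context* $\Upsilon_{\vec c}$ consists of a list $\vec c$ of *quantified names* and a finite set $\Upsilon$ of constraints $\pi\curlywedge X$, read "$\pi$ fixes $X$". A *judgement* has the form $\text{И}\vec c.(\Upsilon\vdash t\approx_{\mathsf C}u)$ and is abbreviated $\Upsilon_{\vec c}\vdash t\approx_{\mathsf C}u$. The terms $t$ and $u$ may contain quantified names. For each variable $X$, we write $G_X$ for the group generated by $\{\pi\mid \pi\curlywedge X\in\Upsilon\}$.

### 4.1 Derivation rules for $\approx_{\mathsf C}$

$$\frac{}{\Upsilon_{\vec c}\vdash a\approx_{\mathsf C}a}\ (\mathrm a)
\qquad\qquad
\frac{\pi'^{-1}\circ\pi\in \mathrm P(G_X,\vec c)}{\Upsilon_{\vec c}\vdash \pi\cdot X\approx_{\mathsf C}\pi'\cdot X}\ (\mathrm{var})$$

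$$\frac{\Upsilon_{\vec c}\vdash t_1\approx_{\mathsf C}u_1\quad\cdots\quad\Upsilon_{\vec c}\vdash t_n\approx_{\mathsf C}u_n}{\Upsilon_{\vec c}\vdash \mathsf f(t_1,\dots,t_n)\approx_{\mathsf C}\mathsf f(u_1,\dots,u_n)}\ (\mathsf f)
\qquad
\frac{\Upsilon_{\vec c}\vdash t_0\approx_{\mathsf C}u_i\qquad\Upsilon_{\vec c}\vdash t_1\approx_{\mathsf C}u_{1-i}}{\Upsilon_{\vec c}\vdash \mathsf f^{\mathsf C}(t_0,t_1)\approx_{\mathsf C}\mathsf f^{\mathsf C}(u_0,u_1)}\ (\mathsf f^{\mathsf C})$$

$$\frac{\Upsilon_{\vec c}\vdash t\approx_{\mathsf C}u}{\Upsilon_{\vec c}\vdash [a]t\approx_{\mathsf C}[a]u}\ ([a])
\qquad\qquad
\frac{\Upsilon_{\vec c,c}\vdash (a\ c)\cdot t\approx_{\mathsf C}(b\ c)\cdot u}{\Upsilon_{\vec c}\vdash [a]t\approx_{\mathsf C}[b]u}\ (\mathrm{ab})$$

In $(\mathsf f)$ the symbol is not commutative, and in $(\mathsf f^{\mathsf C})$ we have $i\in\{0,1\}$. In $(\mathrm{ab})$ the atoms $a,b$ are distinct and $c$ does not occur in the conclusion.

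These are the rules of [4], except for the description of the group in $(\mathrm{var})$. We now compare the two descriptions.

### 4.2 Normalised contexts

Write $\pi=\pi_{\vec c}\circ\pi_{\neg\vec c}$, where $\pi_{\vec c}$ is the product of the cycles of $\pi$ that meet $\vec c$ and $\pi_{\neg\vec c}$ is the product of the others. The variable rule of [4] uses the group $\mathrm{Perm}(B_X)\circ H_X$, where

$$B_X=\vec c\ \cup\bigcup_{\pi\curlywedge X\in\Upsilon}\mathrm{dom}(\pi_{\vec c}),\qquad H_X=\langle\,\pi_{\neg\vec c}\mid\pi\curlywedge X\in\Upsilon\,\rangle .$$

Contexts there are assumed to be in normal form for two rewrite rules. The first separates $\pi_{\vec c}$ from $\pi_{\neg\vec c}$. The second applies whenever a cycle of some $\pi_{\neg\vec c}$ meets the domain of some $\pi'_{\vec c}$ constraining the same variable. Hence, in a normal form, $H_X$ fixes $B_X$ pointwise for every $X$. We call a context with this property *normalised*.

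**Lemma 3.** *If $\Upsilon_{\vec c}$ is normalised, then $\mathrm P(G_X,\vec c)=\mathrm{Perm}(B_X)\circ H_X$ for every $X$.*

Rule $(\mathrm{ab})$, read upwards, only adds a name absent from $\Upsilon$, so it keeps a context normalised. On normalised contexts the two calculi therefore have the same derivations.

**Example 1.** The context $\text{И}c.\{(a\ c)\curlywedge X,\ (a\ b)(d\ e)\curlywedge X\}$ is not normalised. Definition 1 applies to it directly. The orbit of $c$ is $\{a,b,c\}$, and the group in $(\mathrm{var})$ is $\mathrm{Perm}(\{a,b,c\})\circ\langle(d\ e)\rangle$.

### 4.3 Soundness and Completeness

A *commutative nominal $\Sigma$-algebra*, or simply an *algebra*, is a nominal set $\mathscr A$ with the following equivariant maps:

- an injection $\mathrm{atom}:\mathbb A\to\mathscr A$;
- a map $\mathrm{abs}:\mathbb A\times\mathscr A\to\mathscr A$ such that $\text{И}c.\ (a\ c)\cdot\mathrm{abs}(a,x)=\mathrm{abs}(a,x)$ for all $a$ and $x$;
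- a map $f:\mathscr A^n\to\mathscr A$ for each $n$-ary symbol $\mathsf f$, commutative if $\mathsf f$ is.

A *valuation* $\varsigma:\mathbb V\to\mathscr A$ interprets terms by

$$\begin{aligned}
[\![a]\!]_\varsigma&=\mathrm{atom}(a), & [\![\mathsf f(t_1,\dots,t_n)]\!]_\varsigma&=f([\![t_1]\!]_\varsigma,\dots,[\![t_n]\!]_\varsigma),\\
[\![\pi\cdot X]\!]_\varsigma&=\pi\cdot\varsigma(X), & [\![\,[a]t\,]\!]_\varsigma&=\mathrm{abs}(a,[\![t]\!]_\varsigma).
\end{aligned}$$

Since the operations are equivariant, induction on $t$ gives

$$[\![\rho\cdot t]\!]_\varsigma=\rho\cdot[\![t]\!]_\varsigma. \tag{1}$$

**Definition 3 (Validity).** A valuation $\varsigma$ *satisfies* $\Upsilon_{\vec c}$ if $\text{И}\vec c.\ \pi\cdot\varsigma(X)=\varsigma(X)$ for every $\pi\curlywedge X\in\Upsilon$. We write $\Upsilon_{\vec c}\vDash t\approx_{\mathsf C}u$ if $\text{И}\vec c.\ [\![t]\!]_\varsigma=[\![u]\!]_\varsigma$ for every algebra and every valuation $\varsigma$ in it that satisfies $\Upsilon_{\vec c}$.

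The quantifier binds all occurrences of $\vec c$, including those inside permutations. Each equation in Definition 3 is an equivariant relation between its atoms and the values of its finitely many variables. This follows from equivariance of the operations and the identity $\rho\cdot(\pi\cdot x)=(\rho\circ\pi\circ\rho^{-1})\cdot(\rho\cdot x)$. Thus (N2) yields:

> **(∗)** The prefix $\text{И}\vec c$ may be deleted from such an equation whenever $\vec c$ is fresh for the values of its variables.

**Remark 1.** In [4], the quantifier scopes over the whole judgement, but the clause defining validity does not repeat it before $[\![t]\!]_\varsigma=[\![u]\!]_\varsigma$. This makes no difference when $t$ and $u$ contain no quantified names. Otherwise soundness requires it: $\text{И}c_1,c_2.(\emptyset\vdash(c_1\ c_2)\cdot X\approx_{\mathsf C}X)$ is derivable, while the unquantified equation fails for $\varsigma(X)=\mathrm{atom}(c_1)$. Our completeness proof applies to both readings.

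**The algebra $\mathfrak H$.** A *leaf* is an atom, a natural number, a variable or a symbol of $\Sigma$, these four kinds being disjoint. A *value* is a leaf, a finite tuple of values or a finite set of values. Values are defined inductively, and leaves, tuples and sets are regarded as distinct.

Permutations act on a value by renaming its atoms. The atoms occurring in a value support it, so the values form a nominal set. For leaves $p,q$, let $x[p:=q]$ be the result of replacing $p$ by $q$ throughout $x$. The operations of $\mathfrak H$ are

$$\begin{aligned}
\mathrm{atom}(a)&=a,\\
f(x_1,\dots,x_n)&=(\mathsf f,x_1,\dots,x_n) &&\text{for non-commutative }\mathsf f,\\
f^{\mathsf C}(x,y)&=(\mathsf f^{\mathsf C},\{x,y\}),\\
\mathrm{abs}(a,x)&=(n,\ x[a:=n]) &&\text{for the least number $n$ not occurring in $x$.}
\end{aligned}$$

**Lemma 4.** *$\mathfrak H$ is an algebra. If $\mathrm{abs}(a,x)=\mathrm{abs}(b,y)$ in $\mathfrak H$, then $(a\ c)\cdot x=(b\ c)\cdot y$ for every atom $c$ occurring in neither $x$ nor $y$.*

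Given a judgement $\Upsilon_{\vec c}\vdash t\approx_{\mathsf C}u$, fix any finite set $A$ containing all its atoms, including $\vec c$. Let $O_X$ be the orbit that Lemma 2 provides for $A$, $\vec c$ and $G_X$. The *generic valuation* in $\mathfrak H$ is

$$\varsigma_0(X)=(X,O_X).$$

**Theorem 1 (Soundness and Completeness).** *For any context $\Upsilon_{\vec c}$ and terms $t,u$, the following are equivalent:*

1. *$\Upsilon_{\vec c}\vdash t\approx_{\mathsf C}u$ is derivable;*
2. *$\Upsilon_{\vec c}\vDash t\approx_{\mathsf C}u$;*
3. *$[\![t]\!]_{\varsigma_0}=[\![u]\!]_{\varsigma_0}$ in $\mathfrak H$.*

By Lemma 3, the equivalence of items 1 and 2 for normalised contexts is Theorem 2 of [4].

**Example 2.** Consider the judgement from [4, Example 6]:

$$\text{И}c.\{(d\ e\ c)\curlywedge X,\ (a\ b)\curlywedge Y\}\vdash \mathsf f^{\mathsf C}([d]X,(a\ b)\cdot Y)\approx_{\mathsf C}\mathsf f^{\mathsf C}(Y,[e]X).$$

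For $A=\{a,b,c,d,e\}$ we obtain

$$\varsigma_0(X)=(X,\{(a,b)\}),\qquad \varsigma_0(Y)=(Y,\{(a,b,d,e),(b,a,d,e)\}).$$

Both terms evaluate to $(\mathsf f^{\mathsf C},\{(0,\varsigma_0(X)),\varsigma_0(Y)\})$, so the judgement is derivable.

**Corollary 1.** *Derivability in a fixed context is an equivalence relation on terms. For every permutation $\rho$, $\Upsilon_{\vec c}\vdash t\approx_{\mathsf C}u$ if and only if $\Upsilon_{\vec c}\vdash\rho\cdot t\approx_{\mathsf C}\rho\cdot u$.*

## 5 Related Work

Fixed-point constraints for nominal terms were developed in [1], and their semantics was studied in [3]. The calculus and the theorem considered here are due to [4]. The completeness proof in [4] follows the method of fresh function symbols and inverse translation that Gabbay and Mathijssen used for nominal algebra [6].

Lemma 1 is a group-level form of the analysis of cycles in [4, Section 3]. The orbit in Lemma 2 also comes from [4], whose appendix uses it in an auxiliary powerset model to treat equations between suspensions. Describing a single-orbit nominal set by a support and a group of local symmetries is standard; see Bojańczyk, Klin and Lasota [2].

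Interpreting syntax with binders in sets with atoms goes back to Gabbay and Pitts [7]. Our definition of $\mathrm{abs}$ is a variant of the canonical locally named representation of Sato and Pollack [10], studied further with Ricciotti [9]. Our contribution is to combine these ingredients in one algebra, where derivations can be read directly from equalities.

This also avoids the Strengthening property [4, Theorem 1(4)], on which the original completeness proof relies and which fails as stated. The constraints $(a\ b)(d\ e)\curlywedge X$ and $(d\ e)\curlywedge X$ derive $(a\ b)\cdot X\approx_{\mathsf C}X$. The second constraint cannot be dropped, although neither $d$ nor $e$ occurs in the conclusion.

Caires-Santos, Fernández, Gabbay and Nantes-Sobrinho [5] have since given a sound and complete system for arbitrary equational theories, a generality we do not attempt. We have had access only to the abstract of [5], so our detailed comparison of proofs is with [4].

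## 6 Conclusion

Soundness and completeness of the fixed-point calculus modulo commutativity reduce to two short lemmas on permutation groups, one explicit algebra, and an induction in each direction. The completeness argument depends on equalities in $\mathfrak H$ decomposing just as the rules do. It would be interesting to carry it out for associative-commutative operators, with multisets in place of unordered pairs.

## References

1. Ayala-Rincón, M., Fernández, M., Nantes-Sobrinho, D.: On nominal syntax and permutation fixed points. Log. Methods Comput. Sci. **16**(1), 19:1–19:36 (2020)
2. Bojańczyk, M., Klin, B., Lasota, S.: Automata theory in nominal sets. Log. Methods Comput. Sci. **10**(3) (2014)
3. Caires-Santos, A.K., Fernández, M., Nantes-Sobrinho, D.: Strong nominal semantics for fixed-point constraints. Electronic Notes in Theoretical Informatics and Computer Science **4**, Proceedings of MFPS XL (2024)
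4. Caires-Santos, A.K., Fernández, M., Nantes-Sobrinho, D.: Equational reasoning modulo commutativity in languages with binders. arXiv:2502.19287 (2025)
5. Caires-Santos, A.K., Fernández, M., Gabbay, M.J., Nantes-Sobrinho, D.: Equational reasoning in languages with binders via permutation fixed-points. In: FSCD 2026. LIPIcs, vol. 378, article 10 (2026)
6. Gabbay, M.J., Mathijssen, A.: Nominal (universal) algebra: equational logic with names and binding. J. Log. Comput. **19**(6), 1455–1508 (2009)
7. Gabbay, M.J., Pitts, A.M.: A new approach to abstract syntax with variable binding. Formal Aspects Comput. **13**(3–5), 341–363 (2002)
8. Pitts, A.M.: Nominal Sets: Names and Symmetry in Computer Science. Cambridge University Press (2013)
9. Pollack, R., Sato, M., Ricciotti, W.: A canonical locally named representation of binding. J. Autom. Reason. **49**(2), 185–207 (2012)
10. Sato, M., Pollack, R.: External and internal syntax of the λ-calculus. J. Symb. Comput. **45**, 598–616 (2010)

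## A Proofs of Section 3

**Proof of Lemma 1.** By (N1), $G$ maps $\mathrm{supp}(x)$ onto itself. Since $\vec c$ lies outside $\mathrm{supp}(x)$, so does $G\vec c$. Hence $\mathrm{Perm}(G\vec c)$ fixes $x$, and therefore so does $\mathrm{Perm}(G\vec c)\circ G$. ∎

**Proof of Lemma 2.**

1. The group $G$ is finite and maps both $A$ and $G\vec c$ onto themselves, so it maps $S$ onto itself. Thus $O$ is finite and mentions only atoms of $S$, which is disjoint from $\vec c$. Being an orbit, $O$ is fixed by $G$.

2. We have $\gamma\cdot s\in\gamma\cdot O=O$, so $\gamma\cdot s=g\cdot s$ for some $g\in G$. Then $\gamma\circ g^{-1}$ fixes $g(S)=S$ pointwise. Its domain therefore lies in
$$(A\cup\vec d)\setminus S\ \subseteq\ G\vec c\cup\vec d\ \subseteq\ G\vec d .$$
Hence $\gamma=(\gamma\circ g^{-1})\circ g\in\mathrm P(G,\vec d)$. ∎

## B Proofs of Section 4

**Proof of Lemma 3.** Let $\pi$ range over the permutations with $\pi\curlywedge X\in\Upsilon$. Each atom of $B_X$ is a quantified name or lies on a cycle of some $\pi$ through one, so $B_X\subseteq G_X\vec c$. Conversely, $B_X$ contains $\vec c$, and by normalisation it is preserved by every $\pi=\pi_{\vec c}\circ\pi_{\neg\vec c}$. Thus $B_X=G_X\vec c$.

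Both $\mathrm{Perm}(B_X)\circ G_X$ and $\mathrm{Perm}(B_X)\circ H_X$ are groups. Each contains the generators of the other, since $\pi$ and $\pi_{\neg\vec c}$ differ by the factor $\pi_{\vec c}\in\mathrm{Perm}(B_X)$. ∎

**Proof of Lemma 4.** The map $\mathrm{atom}$ is injective, $f^{\mathsf C}$ is commutative, and $\mathrm{atom}$, $f$ and $f^{\mathsf C}$ are equivariant by their definitions. The map $\mathrm{abs}$ is equivariant because $x$ and $\rho\cdot x$ contain the same numbers, and

$$\rho\cdot(x[a:=n])=(\rho\cdot x)[\rho(a):=n].$$

The atom $a$ does not occur in $\mathrm{abs}(a,x)$, so $(a\ c)$ fixes this value for every $c$ not occurring in it. Hence $\mathfrak H$ is an algebra.

If $\mathrm{abs}(a,x)=\mathrm{abs}(b,y)$, then $x[a:=n]=y[b:=n]$ for a number $n$ occurring in neither $x$ nor $y$. Replacing $n$ by $c$ gives $x[a:=c]=y[b:=c]$. Since $c$ occurs in neither value, this says that $(a\ c)\cdot x=(b\ c)\cdot y$. ∎

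### B.1 Soundness

**Proof of Theorem 1, 1 ⇒ 2.** Fix an algebra and a valuation $\varsigma$. We show that if the premises of a rule hold under $\varsigma$, in the sense of Definition 3, then so does its conclusion.

Renaming the quantified names of a rule instance, avoiding its other atoms, gives an instance of the same rule. It does not affect whether the judgements hold. We may therefore take these names fresh for the values of all variables in the instance, and delete every И by (∗). Assume that $\varsigma$ satisfies the context. Then $G_X$ fixes $\varsigma(X)$ for every $X$, and the equations in the premises hold.

- **Rules $(\mathrm a)$, $(\mathsf f)$, $([a])$, $(\mathsf f^{\mathsf C})$.** These follow from the definition of the interpretation and the commutativity of $f^{\mathsf C}$.

- **Rule $(\mathrm{var})$.** By Lemma 1, $\pi'^{-1}\circ\pi$ fixes $\varsigma(X)$, so $\pi\cdot\varsigma(X)=\pi'\cdot\varsigma(X)$.

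- **Rule $(\mathrm{ab})$.** Put $x=[\![t]\!]_\varsigma$ and $y=[\![u]\!]_\varsigma$. These do not depend on the choice of $c$. We may thus also choose $c$ so that $(a\ c)$ fixes $\mathrm{abs}(a,x)$ and $(b\ c)$ fixes $\mathrm{abs}(b,y)$, since this excludes only finitely many atoms. The premise and (1) give $(a\ c)\cdot x=(b\ c)\cdot y$. By equivariance of $\mathrm{abs}$,
$$\mathrm{abs}(a,x)=\mathrm{abs}(c,(a\ c)\cdot x)=\mathrm{abs}(c,(b\ c)\cdot y)=\mathrm{abs}(b,y).$$

Induction on derivations completes the argument. ∎

### B.2 Completeness

**Proof of Theorem 1, 2 ⇒ 3.** By Lemma 2(1), $\vec c$ is fresh for every $\varsigma_0(X)$, and $G_X$ fixes $\varsigma_0(X)$. By (∗), $\varsigma_0$ satisfies $\Upsilon_{\vec c}$. Validity and (∗) now give $[\![t]\!]_{\varsigma_0}=[\![u]\!]_{\varsigma_0}$. ∎

**Proof of Theorem 1, 3 ⇒ 1.** Keep $A$ and $\varsigma_0$ fixed, and write $[\![t]\!]$ for $[\![t]\!]_{\varsigma_0}$. The result is the case $\vec d=\vec c$ of the following claim.

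> **Claim.** For all $\vec d\supseteq\vec c$ and all terms $t,u$ with atoms in $A\cup\vec d$, if $[\![t]\!]=[\![u]\!]$ then $\Upsilon_{\vec d}\vdash t\approx_{\mathsf C}u$.

We use induction on the size of $t$. An atom evaluates to itself. Any other term evaluates to a tuple whose first component is its variable, its head symbol, or a number, according as the term is a suspension, an application or an abstraction. So $[\![t]\!]=[\![u]\!]$ leaves five cases.

- **$t$ and $u$ are the same atom.** Apply $(\mathrm a)$.

- **$t=\pi\cdot X$ and $u=\pi'\cdot X$.** Then $\pi'^{-1}\circ\pi$ belongs to $\mathrm{Perm}(A\cup\vec d)$ and fixes $O_X$. By Lemma 2(2) it belongs to $\mathrm P(G_X,\vec d)$. Apply $(\mathrm{var})$.

- **$t=\mathsf f(t_1,\dots,t_n)$ and $u=\mathsf f(u_1,\dots,u_n)$, with $\mathsf f$ not commutative.** Then $[\![t_i]\!]=[\![u_i]\!]$ for every $i$. Apply the induction hypothesis and $(\mathsf f)$.

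- **$t=\mathsf f^{\mathsf C}(t_0,t_1)$ and $u=\mathsf f^{\mathsf C}(u_0,u_1)$.** Then $\{[\![t_0]\!],[\![t_1]\!]\}=\{[\![u_0]\!],[\![u_1]\!]\}$, so $[\![t_0]\!]=[\![u_i]\!]$ and $[\![t_1]\!]=[\![u_{1-i}]\!]$ for some $i\in\{0,1\}$. Apply the induction hypothesis and $(\mathsf f^{\mathsf C})$.

- **$t=[a]t'$ and $u=[b]u'$.** Choose $c\notin A\cup\vec d$ occurring in neither $[\![t']\!]$ nor $[\![u']\!]$. Lemma 4 gives $(a\ c)\cdot[\![t']\!]=(b\ c)\cdot[\![u']\!]$.

  If $a=b$, then $[\![t']\!]=[\![u']\!]$, and we apply the induction hypothesis and $([a])$.

  If $a\neq b$, then $[\![(a\ c)\cdot t']\!]=[\![(b\ c)\cdot u']\!]$ by (1). These terms have their atoms in $A\cup\vec d\cup\{c\}$, and $(a\ c)\cdot t'$ is smaller than $t$. The induction hypothesis gives $\Upsilon_{\vec d,c}\vdash(a\ c)\cdot t'\approx_{\mathsf C}(b\ c)\cdot u'$, and we apply $(\mathrm{ab})$. ∎

**Proof of Corollary 1.** Choose $A$ to contain the atoms of the context and of all terms involved. By Theorem 1, derivability between these terms is equality of their values under $\varsigma_0$. Equality is an equivalence relation, and the statement about $\rho$ follows from (1). ∎
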